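\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\K}{\mathbb K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Universal tail of the conductance distribution of long Anderson wires in the three symmetry classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The form of the conductance moments in the insulating regime, known from the Dorokhov-Mello-Pereyra-Kumar equation, is proved for the Anderson model itself, without assuming isotropy, weak disorder or many channels. The wire has a fixed finite cross-section and belongs to the orthogonal, unitary or symplectic class. The site energies are independent and identically distributed, with a bounded density and a finite third moment, and the Fermi energy lies inside a disorder-broadened band. For $L\to\infty$ and every $p>1/2$ we show that $\av{g^p}\sim\cA\,[\Gamma(p-\frac12)/\Gamma(p)]^2L^{-3/2}\sigma^L$, where only $\cA>0$ and $\sigma<1$ depend on the system. The conductance of the rare conducting samples therefore has a universal law, and the Fano factor of the ensemble tends to $3/4$. For ideal leads, the logarithm of the resistance along a conducting sample, scaled by $\sqrt L$, converges in finite-dimensional distributions to a multiple of the Brownian excursion.
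\end{abstract}

Most exact results on transport through a disordered wire with several channels come from one of two effective theories. In the Fokker-Planck approach \cite{dmpk} the wire consists of weak scatterers which mix all $N$ channels isotropically. This leads to the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation for the transmission eigenvalues $T_i$. The one-dimensional non-linear $\sigma$-model \cite{zirn} describes the limit $N\to\infty$ of microscopic Hamiltonians. Starting from the solution of Beenakker and Rejaei \cite{rejaei}, Frahm \cite{frahm} computed the first two moments of the conductance $g=\sum_iT_i$ in the unitary class and found that the two theories agree. Brouwer and Frahm \cite{brouwer} extended the equivalence to all three classes. When the length $L$ is much larger than the localization length $\xi$, the formulas of Ref.~\cite{frahm} reduce to
\begin{equation}\label{dmpk}
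\av g\simeq4\av{g^2}\simeq\mathrm{const}\times(L/2\xi)^{-3/2}e^{-L/2\xi}.
\end{equation}
The constant depends on $N$, but the ratio $4$ and the power $3/2$ do not.

Rigorous derivations of the DMPK equation from a Hamiltonian require a limit of weak disorder \cite{bbd} or of large width \cite{ghosal}, taken at bounded $L/\xi$ (see Ref.~\cite{wang} for a rigorous analysis of the equation itself). They do not describe a given wire as $L\to\infty$. Neither do the Lyapunov exponents \cite{gm}, which refer to typical samples. As was stressed in Ref.~\cite{frahm}, $\av g$ comes from the exponentially rare samples whose conductance is of order one. One could expect the statistics of such samples to depend on every microscopic detail.

There are indications to the contrary. For a single chain, the moments of $g$ were obtained by a non-rigorous analytic continuation \cite{kirkman}. The rigorous counterpart for $N=1$ is Bougerol's local limit theorem for random walks on semisimple groups \cite{bougerol,kogler}. Pendry, MacKinnon and Roberts \cite{pmr} argued that ratios of transmission moments tend to constants for any width. Nazarov and Struben \cite{nazarov} found the Fano factor $3/4$, which corresponds to the ratio $4$ in \eqref{dmpk}, in a model of resonant tunneling. For $N\ge2$, however, Bougerol's theorem concerns the event that \emph{all} channels are open, and local limit theorems for the norm of a matrix product \cite{gqx} concern the least transparent channel. The conductance is governed by a different event, in which exactly one channel is open.

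This paper treats that event for the Anderson model at fixed width and fixed disorder. Under the assumptions (i)--(iii) below we prove
\begin{equation}\label{main}
\av{g^p}\sim\cA\,\frac{\Gamma(p-\frac12)^2}{\Gamma(p)^2}\,L^{-3/2}\sigma^L
\qquad(L\to\infty,\ p>\tfrac12),
\end{equation}
with $\cA$ and $\sigma$ independent of $p$ (Theorem 1). For ideal leads we also determine the resistance profile of the samples responsible for these averages (Theorem 2). The method is to close one lead by a random mirror. This expresses the law of the largest transmission eigenvalue through the powers of an operator, up to an error controlled by the second eigenvalue. We then show that the operator has a spectral gap and that the error is exponentially small. The spectral analysis follows the pattern of Refs.~\cite{bougerol,spectral}. The reduction to one channel and the bound on the second channel are the main new steps.

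\medskip

The wire is described by
\begin{equation}\label{schr}
\psi_{l+1}+\psi_{l-1}+(A+V_l)\psi_l=E\psi_l,\qquad l=1,\dots,L.
\end{equation}
Here $A$ is a Hermitian $N\times N$ matrix over $\K=\mathbb R,\mathbb C,\mathbb H$ (for $\beta=1,2,4$), and $V_l$ is the real diagonal matrix of site energies. Quaternions are represented by complex $2\times2$ matrices, $\mathbb H^N$ is identified with $\mathbb C^{2N}$, and Kramers pairs are counted once. The following assumptions are in force throughout.
\begin{itemize}
\item[(i)] The site energies are independent and identically distributed, with a bounded density and a finite third moment.
\item[(ii)] The support of their law contains an open interval $I$, and $|E-v-\varepsilon|<2$ for some $v\in I$ and some eigenvalue $\varepsilon$ of $A$.
\item[(iii)] Under anticommutators and real linear combinations, $A$ and the real diagonal matrices generate all Hermitian matrices over $\K$. If $N=1$ we take $\K=\mathbb R$.
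\end{itemize}
For Gaussian disorder (ii) holds at every energy. For a box distribution it holds on the whole spectrum, apart from finitely many band edges. Condition (iii) fixes the symmetry class. Anticommutators isolate single bonds and multiply the amplitudes of adjacent bonds, so (iii) holds for $\beta=1$ whenever the cross-section is connected. For $\beta=2$ it suffices that, in addition, some loop of the cross-section has a non-real product of amplitudes. For $\beta=4$ it suffices that two loops through one site have non-commuting products.

The leads are represented by self-energies $\Sigma_\mp=R_\mp+i\Gamma_\mp$ on the first and last layer. The matrices $R_\mp,\Gamma_\mp$ are Hermitian over $\K$, with $\Gamma_\mp\ge0$ and $\Gamma_\mp\neq0$, and are otherwise arbitrary. This includes evanescent modes, tunnel barriers and point contacts. A lead with $\Sigma=i$ is called \emph{ideal}. Write $\Gamma_-=BB^*$, where $B$ is an $N\times N_0$ matrix over $\K$ of rank $N_0$, and let $H_L$ be the Hamiltonian of the isolated sample. The Green function and the reflection and transmission matrices are
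\begin{equation}\label{rt}
G=(H_L-E-\Sigma_--\Sigma_+)^{-1},\qquad r=1+2iB^*G_{11}B,\qquad t=2\Gamma_+^{1/2}G_{L1}B.
\end{equation}
They exist almost surely and satisfy $r^*r+t^*t=1$. The eigenvalues of $t^*t$ are $T_1\ge T_2\ge\cdots$, with $T_2=0$ if $N_0=1$. Brackets denote disorder averages, and $C$ denotes constants independent of $L$.

As in Ref.~\cite{frahm}, we expand in Legendre functions. With $s=1+ik$ and $T=\cosh^{-2}x$, put
\begin{align}
\varphi_k(T)&=P_{\frac12(ik-1)}(2/T-1)
=\int_0^{2\pi}\frac{d\theta}{2\pi}\Bigl(\frac{T}{|1-\sqrt{1-T}\,e^{i\theta}|^2}\Bigr)^{s/2}\label{poisson}\\
&=\frac{\sqrt2}{\pi}\int_{-x}^x\frac{\cos(kx')\,dx'}{\sqrt{\cosh2x-\cosh2x'}},\label{mehler}
\end{align}
and $\varphi_k(0)=0$. These functions are even in $k$. The function $\varphi_0(T)=\frac2\pi\sqrt T\,K(\sqrt{1-T})$, where $K$ is the complete elliptic integral, increases with $T$ and lies between two positive multiples of $(1+x)e^{-x}$. We use the classical Mehler-Fock formulas
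\begin{gather}
T^p=\int_0^\infty w_p(k)\varphi_k(T)\,dk,\qquad
w_p(k)=\frac k2\tanh\frac{\pi k}2\,\frac{|\Gamma(p-\frac12+\frac{ik}2)|^2}{\Gamma(p)^2}\qquad(p\ge\tfrac12),\label{fock}\\
\int_0^1T^{p-2}\varphi_0(T)\,dT=\frac{\Gamma(p-\frac12)^2}{\Gamma(p)^2}\qquad(p>\tfrac12).\label{mom}
\end{gather}

\medskip

We begin by isolating the most transparent channel of a fixed sample. Let $W$ be a Haar unitary matrix of the size of $r$. Let $W^\sharp$ be its transpose ($\beta=1$), an independent Haar unitary ($\beta=2$), or its dual ($\beta=4$), so that $U=W^\sharp W$ belongs to the circular ensemble. We close the left lead by this random mirror and feed in a fixed unit vector $e\in\K^{N_0}$. With $r_W=W^\sharp rW$, the amplitude incident on the wire and the transmitted current are
\begin{equation}\label{J}
\alpha=W(1-r_W)^{-1}e,\qquad J=|t\alpha|^2=\mathrm{Re}\;e^*\frac{1+r_W}{1-r_W}\,e.
\end{equation}
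A bar denotes the average over the mirror. We claim that, for real $k$,
\begin{equation}\label{reduce}
\bigl|\,\overline{J^{s/2}}-c(k)\varphi_k(T_1)\bigr|\le2N|s|\,\varphi_0(T_2),\qquad
\overline{J^{1/2}}\le N\varphi_0(T_1),
\end{equation}
where
\begin{equation}\label{ck}
c(k)=N_0\left|\frac{\Gamma(\frac{\beta N_0}2)\,\Gamma(\frac{\beta+1+ik}2)}{\Gamma(\frac\beta2)\,\Gamma(\frac{\beta N_0+1+ik}2)}\right|^2.
\end{equation}

The matrix $r$ is symmetric for $\beta=1$ and self-dual for $\beta=4$. By the polar decomposition \cite{review} and the invariance of the Haar measure, we may take $r=\mathrm{diag}(z_i)$ with $|z_i|^2=1-T_i$ and with any phases we like. Averaging \eqref{J} over a common phase gives $\overline J=1$ if all $T_i>0$, and Fatou's lemma gives $\overline J\le1$ in general.

Suppose first that $z_1=z$ and $z_i=1$ for $i\ge2$. Let $e_1$ be the first basis vector (the first Kramers pair if $\beta=4$). Put $e'=W^{-1}e_1$ and $r_0=U(1-e'e'^*)$, so that $r_W=r_0+zUe'e'^*$. Define $\chi^*=e'^*(1-r_0)^{-1}$ and $\eta=\chi^*Ue'$. Then
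\begin{equation}\label{chi}
\chi^*e'=1,\qquad\chi^*(1-r_W)=(1-z\eta)e'^*.
\end{equation}
Here $\eta$ is a scalar also for $\beta=4$, being a self-dual $2\times2$ matrix. Taking norms in $\chi^*-e'^*=\chi^*U(1-e'e'^*)$ gives $|\eta|=1$. Hence $J=b\,(1-|z|^2)/|1-z\eta|^2$ with $b=|\chi^*e|^2$. The average over the phase of $z$ and Eq.~\eqref{poisson} give $\overline{J^{s/2}}=\overline{b^{s/2}}\,\varphi_k(T_1)$.

To find the law of $b$, define $\chi(\theta)$ and $b(\theta)$ with $e^{-i\theta}U$ in place of $U$. Each $b(\theta)$ has the law of $b$. For $|z|=1$ the matrix $r_W$ is unitary, and $(r_W,e'e'^*)$ has the law of $(U,e'e'^*)$. By \eqref{chi}, its eigenvector $\phi$ with eigenvalue $e^{i\theta}$ is proportional to $\chi(\theta)$, so that $b(\theta)=|\phi^*e|^2/|\phi^*e'|^2$. The spectral measure of $r_W$ in the vector $e'$, averaged over $|z|=1$, is $d\theta/2\pi$, because its moments $e'^*r_W^je'$, $j\ge1$, are polynomials in $z$ without constant term. Therefore
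\[
\overline{b^{s/2}}=\sum_j\overline{|\phi_j^*e|^{s}\,|\phi_j^*e'|^{2-s}},
\]
where the $\phi_j$ are the normalized eigenvectors of $U$. The substitution $(W,W^\sharp)\to(OW,W^\sharp O^{-1})$, with $O$ unitary over $\K$, leaves $U$ unchanged. It shows that, given $U$, the number $|\phi_j^*e'|^2$ is distributed as the squared modulus of one component of a uniform unit vector in $\K^{N_0}$. This is the beta law with parameters $\beta/2$ and $\beta(N_0-1)/2$. The number $|\phi_j^*e|^2$ depends only on $U$ and has the same law. Since $2-s=\bar s$, we obtain $\overline{b^{s/2}}=c(k)$, and $c(0)\le1$ by the Schwarz inequality.

Now let all $|z_i|<1$. The remaining cases follow by replacing $r$ with $(1-\epsilon)r$, since $\overline J\le1$ makes $J^{1/2}$ uniformly integrable. Write $J=\sum_iJ_i$ with $J_i=T_i|\alpha_i|^2$. For fixed $W$ and $z_1$, the function $\alpha_1$ is holomorphic in the polydisc of the variables $z_2,z_3,\dots$, and $J_1$ has the pluriharmonic majorant $J$. Thus $\alpha_1$ belongs to the Hardy space $H^2$ and is the Poisson integral of its boundary values \cite{rudin}. Let a hat indicate that $z_2,z_3,\dots$ are replaced by independent points of the unit circle, distributed according to their Poisson kernels, and let $\mathbf E$ average over these points. Then $\hat J=T_1|\hat\alpha_1|^2$ and
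\[
\mathbf E\,\hat\alpha_1=\alpha_1,\qquad\mathbf E\,\hat J\le J,\qquad T_1\,\mathbf E|\hat\alpha_1-\alpha_1|^2\le J-J_1.
\]
It follows that
\begin{equation}\label{hardy}
J_1^{1/2}\le\mathbf E\,\hat J^{1/2},\qquad
\mathbf E\bigl|\hat J^{1/2}-J^{1/2}\bigr|\le2\sqrt{J-J_1}\le2\sum_{i\ge2}J_i^{1/2}.
\end{equation}
By the case already treated, the mirror average of $\hat J^{s/2}$ is $c(k)\varphi_k(T_1)$. The ordering of the $T_i$ has not been used, so the first inequality gives $\overline{J_i^{1/2}}\le\varphi_0(T_i)$ for every $i$. The map $x\mapsto x^s$ has Lipschitz constant $|s|$ on $[0,\infty)$, and both parts of \eqref{reduce} follow.

\medskip

Next we express $J$ through the transfer matrix $M_L=m_L\cdots m_1$, which maps $(\psi_1,\psi_0)$ to $(\psi_{L+1},\psi_L)$. Its factors are
\[
m_l=S(E-A-V_l)\,\Omega,\qquad
S(X)=\begin{pmatrix}1&X\\0&1\end{pmatrix},\qquad
\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
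\]
They lie in the group $\cG$ of matrices over $\K$ with $M^*\Omega M=\Omega$ and $\det M=1$. This is $Sp(2N,\mathbb R)$, $SU(N,N)$ or $SO^*(4N)$, a connected group with a simple Lie algebra. Let $\cK$ be its subgroup of unitary matrices. The singular values of $M\in\cG$ are $e^{\pm x_i}$ with $0\le x_1\le\dots\le x_N$, and for ideal leads $T_i=\cosh^{-2}x_i$ \cite{review}.

Let $\Lambda\subset\K^{2N}$ be Lagrangian, that is, an $N$-dimensional subspace on which the form $\Omega$ vanishes. Consider an affine subspace $a=\Lambda+w$ with $w\notin\Lambda$, and let $|a|$ be its distance from the origin. Up to scalar multiples, $a$ is determined by the flag $y=(F,\Lambda)$, where $F=\{f\in\Lambda:w^*\Omega f=0\}$. These flags form a compact connected manifold $Y$ on which $\cK$ acts transitively. We write $dy$, $dF$, $d\Lambda$ for the $\cK$-invariant probability measures. With $\vol$ denoting the product of singular values, the stretching factor
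\begin{equation}\label{rho}
\rho(M,y)=\frac{|Ma|}{|a|}=\frac{\vol(M|_F)}{\vol(M|_\Lambda)}
\end{equation}
satisfies $\rho(M'M,y)=\rho(M',My)\rho(M,y)$ and $\|M\|^{-1}\le\rho\le\|M\|$. Every $y$ is fixed by a one-parameter group $d(\tau)$, conjugate under $\cK$ to $\mathrm{diag}(e^{-\tau},e^\tau)$, for which $\rho(d(\tau),y)=e^\tau$.

The right lead imposes $\psi_{L+1}=-\Sigma_+\psi_L$. For almost every $\Lambda$, exactly one point $(\psi_{L+1},\psi_L)$ of $a$ (complexified if $\beta=1$) satisfies this condition. Then $Q_\Lambda w=\Gamma_+^{1/2}\psi_L$ defines a non-zero linear map on $\K^{2N}/\Lambda$, and we put $j(a)=|Q_\Lambda w|^2$. The mirror is described by the set $a_W$ of all $(\psi_1,\psi_0)$ such that, for some $u\in\K^{N_0}$,
\[
\psi_0+R_-\psi_1=Bu,\qquad q=B^*\psi_1,\qquad\frac1{2i}\bigl[W^*(u+iq)-W^\sharp(u-iq)\bigr]=e.
\]
The last equation has coefficients in $\K$ and orthonormal rows. Its homogeneous solutions have $u+iq$ related to $u-iq$ by a unitary matrix, so $a_W$ is a translate of a Lagrangian subspace $\Lambda_W$. A solution of \eqref{schr} which starts in $a_W$ and obeys the condition of the right lead is $\psi_l=-G_{l1}B(u+iq)$. By \eqref{rt} it has $u-iq=r(u+iq)$. Hence $u+iq=2i\alpha$ and
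\begin{equation}\label{link}
t\alpha=i\,\Gamma_+^{1/2}\psi_L,\qquad J=j(M_La_W).
\end{equation}

If the left lead is ideal, then $|a_W|=1$, and the flag of $a_W$ has the law $dy$ because $\cK$ acts by unitary rotations of $u\pm iq$. The case $L=0$, where $r=(1+i\Sigma_+)(1-i\Sigma_+)^{-1}$, shows that $j(a)/|a|^2$ depends only on $y$. (For $\beta=4$ this uses that the Hermitian part of the self-dual matrix in \eqref{J} is quaternionic.) It also shows that $j(a)=|a|^2$ if the right lead is ideal. For two ideal leads we therefore have
\begin{equation}\label{Phi}
\overline{J^{s/2}}=\Phi_k[1](M_L),\qquad\text{where}\quad\Phi_k[f](M)=\int\rho(M,y)^sf(My)\,dy.
\end{equation}

For a general right lead we need a bound on $Q_\Lambda$. Almost every $\Lambda$ has the form $\{\psi_{L-1}=X\psi_L\}$ with $X$ Hermitian. For $w=(w_1,w_2)$ one finds
\[
Q_{m_L\Lambda}w=\Gamma_+^{1/2}\bigl[w_2+G_X(w_1+\Sigma_+w_2)\bigr],\qquad G_X=(A+V_L+X-E-\Sigma_+)^{-1}.
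\]
We have $G_X^*\Gamma_+G_X=\mathrm{Im}\,G_X$. As a function of the energy $v$ of its site, a diagonal element of $G_X$ is $(v-z)^{-1}$ with $\mathrm{Im}\,z\ge0$, and the integral of its imaginary part is at most $\pi$. Since the density is bounded, $\av{\|Q_{m_L\Lambda}\|^2}\le C$ uniformly in $X$. The H\"older inequality and (i) then give
\begin{equation}\label{wegner}
\bigl\langle(\|Q_{m_L\Lambda}\|\,\|m_L\|)^{6/5}\bigr\rangle\le C\qquad\text{for almost every }\Lambda.
\end{equation}

We also need the circle of all flags with a given $F$, which we call a fibre. Let $F^\Omega$ be the $\Omega$-orthogonal complement of $F$. If $f$ is a unit vector of $\Lambda$ orthogonal to $F$, then $f,\Omega f$ is a basis of $F^\Omega/F$, and the fibre consists of the lines spanned by $f\cos\theta+\Omega f\sin\theta$. In such bases the map $F^\Omega/F\to(MF)^\Omega/MF$ is a scalar of modulus one times an element of $SL(2,\mathbb R)$. Denote its singular values by $e^{\pm x(M,F)}$. Equations \eqref{rho} and \eqref{poisson} show that the fibre average of $\rho^s$ is $\varphi_k(\cosh^{-2}x(M,F))$, so that
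\begin{equation}\label{fibre}
\Phi_k[1](M)=\int\varphi_k\bigl(\cosh^{-2}x(M,F)\bigr)\,dF.
\end{equation}
In particular this quantity is even in $k$. Moreover, $\vol(M|_\Lambda)\le e^{x_1+\dots+x_N}$ and $\vol(M|_F)\ge\delta\,e^{x_2+\dots+x_N}$, where $\delta$ is the volume factor of the orthogonal projection of $F$ onto the $N-1$ leading singular directions of $M$. Hence
\begin{equation}\label{delta}
x(M,F)\le x_1+\ln(1/\delta).
\end{equation}
Under $dF$ the variable $\delta$ is almost surely positive, and its law does not depend on $M$. Let $\mathcal O$ be a non-empty open set of subspaces $F$. On at least half of its measure, $\delta$ exceeds a constant independent of $M$. With the second bound in \eqref{reduce} for ideal leads, this yields
\begin{equation}\label{harnack}
\int_{F\in\mathcal O}\rho(M_L,y)\,dy\ge c_{\mathcal O}\int_Y\rho(M_L,y)\,dy,
\end{equation}
where $c_{\mathcal O}>0$ depends only on $\mathcal O$.

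\medskip

The disorder in one layer has only $N$ parameters, so we have to show that several layers mix the channels sufficiently. The first fact of this kind is in the spirit of Ref.~\cite{gm}: \emph{for some $n$ the law of $M_n$ has a density on $\cG$.}

Consider the closed group generated by the one-layer matrices with arbitrary real site energies. Quotients of two such matrices give $S(V)$ and $\Omega^{-1}S(V)\Omega$ for all real diagonal $V$. The group thus contains $SL(2,\mathbb R)^N$, hence $\Omega$, $S(A)$ and, after conjugation by dilations, $S(\tau A)$ for all real $\tau$. Write $X^+=S(X)-1$, and let $1^-$ be the transpose of $1^+$. Since $[[X^+,1^-],X'^+]=(XX'+X'X)^+$, assumption (iii) shows that the Lie algebra of the group contains $X^+$ and $\Omega^{-1}X^+\Omega$ for all Hermitian $X$. These elements generate an ideal, so the group is $\cG$.

Let $\mathfrak d$ be the space of all $V^+$ with $V$ real diagonal. The range of the differential $dM_l\,M_l^{-1}$ with respect to the site energies obeys $\mathfrak r_l=\mathfrak d+\Ad(m_l)\mathfrak r_{l-1}$. Choose $n$ and the site energies so that $\dim\mathfrak r_n$ is as large as possible. Maximality forces $\mathfrak d\subset\Ad(M)\mathfrak r_n$ for every non-empty product $M$ of further layers. The span of the spaces $\Ad(M^{-1})\mathfrak d$ is invariant under $\cG$, so $\mathfrak r_n$ is the whole Lie algebra. The polynomial map from the site energies to $M_n$ is therefore a submersion outside a closed null set, which proves the claim. We fix this $n$ and denote the support of the law of $M_n$ by $\cS$.

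The second fact concerns closed sets $Y'\subset Y$ which are \emph{invariant}, meaning that $mY'\subset Y'$ for all $m$ in the support of the one-layer law. For bounded disorder with evanescent modes there can be such sets other than $Y$, and here assumption (ii) is needed. Let $m_v$ be the transfer matrix of a layer with constant site energy $v\in I$. On an eigenspace of $A$ with $E-v-\varepsilon_j=2\cos\theta_j$, $0<\theta_j<\pi$, it has eigenvalues $e^{\pm i\theta_j}$, and the Hermitian form $-i\Omega$ has sign $\pm$ on the eigenvectors. All $\theta_j$ increase strictly with $v$. We can therefore choose $v$ such that at least one $\theta_j$ exists, no $E-v-\varepsilon_j$ equals $\pm2$, and no $n(\theta_i+\theta_j)$ lies in $2\pi\mathbb Z$.

For $\gamma\in\cG$ near $m_v^n$, the spectral subspaces belonging to the two disjoint clusters near $\{e^{in\theta_j}\}$ and $\{e^{-in\theta_j}\}$ remain definite (Krein's stability argument). Hence $\K^{2N}=\cE^u\oplus\cE^c\oplus\cE^s$, continuously in $\gamma$, where $\gamma$ expands $\cE^u$, contracts $\cE^s$, and generates a relatively compact group on $\cE^c\ne0$. Put
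\[
Y(\gamma)=\{y:\cE^u\subset F\},\qquad Y_+=Y(m_v^n).
\]
The set $Y(\gamma)$ is a copy of the flag manifold of $\cE^c$. It is compact, connected, $\gamma$-invariant and a union of fibres, and $m_vY_+=Y_+$. By the submersion property, there are interior points $\gamma$ of $\cS$ arbitrarily close to $m_v^n$. \emph{For such $\gamma$, every non-empty closed invariant set $Y'$ contains a neighbourhood of $Y(\gamma)$. In particular it contains $Y_+$.}

Indeed, $Y'$ has interior points because $\cS$ has. It therefore contains a flag $y$ with the generic property $F+\cE^c+\cE^s=\K^{2N}$. The limit points of the sequence $\gamma^ly$ lie in $Y(\gamma)$, so $Y'\cap Y(\gamma)$ is non-empty. On $Y(\gamma)$ the map $\gamma^{-1}$ is a limit of positive powers of $\gamma$, so it preserves this intersection. For $y\in Y'\cap Y(\gamma)$, the set $\cS\gamma^{-1}y\subset Y'$ is then a neighbourhood of $y$. The intersection is thus open and closed in the connected set $Y(\gamma)$. This proves the first assertion, and the second follows on letting $\gamma\to m_v^n$.

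\medskip

We can now analyze the operators
\begin{equation}\label{op}
(\cL_kf)(y)=\av{\rho(m_1,y)^{1+ik}f(m_1y)}
\end{equation}
on the continuous functions on $Y$, with the supremum norm. By (i) they are analytic in $k$ for $|\mathrm{Im}\,k|<1$. We shall show that there are constants $0<\sigma_1<\sigma<1$, $D>0$ and $k_0>0$ such that, for all real $k$,
\begin{equation}\label{gap}
\bigl\|\cL_k^L-\mathbf 1_{|k|\le k_0}\lambda(k)^L\Pi_k\bigr\|\le C\sigma_1^L,\qquad
\lambda(k)=\sigma e^{-Dk^2+O(k^4)}.
\end{equation}
Here $\Pi_k$ is an analytic family of projections of rank one, and $\Pi_0f=h\int f\,d\mu$ with a function $h>0$ and a probability measure $\mu$.

The operator $\cL_k^n$ is an integral over the density of $M_n$. Approximate this density by a smooth function of compact support in $L^1(\|M\|\,dM)$. This approximates the operator in norm, uniformly in real $k$. For the smooth approximant, right translation of $M$ by $\cK$ shows that bounded measurable functions are mapped to Lipschitz functions, with a bound on the Lipschitz constant. Right translation by $d(\tau)$ multiplies the integral by $e^{s\tau}$, and differentiation at $\tau=0$ bounds the norm of the approximant by $C/|s|$. Consequently $\cL_k^n$ is compact, maps bounded measurable functions to continuous ones, and tends to zero in norm as $|k|\to\infty$.

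Let $\sigma\ge\av{\|m_1\|^{-1}}>0$ be the spectral radius of $\cL_0$. Since $\cL_0$ is positive and has a compact power, $\sigma$ is a pole of the resolvent, of some order $\nu$. The function
\[
h=\lim_{z\downarrow\sigma}(z-\sigma)^\nu\sum_{L\ge0}z^{-L-1}\cL_0^L1
\]
is non-negative and satisfies $\cL_0h=\sigma h$. It is not zero, because a non-zero positive operator cannot annihilate the function $1$. Its zero set is closed and invariant. If this set were non-empty, it would contain all fibres over some open set $\mathcal O$. But \eqref{harnack} gives $\int_{F\in\mathcal O}h\,dy\ge c_{\mathcal O}\int h\,dy>0$. Hence $h>0$ everywhere, and $\tilde\cL_kf=\cL_k(hf)/(\sigma h)$ is a contraction for real $k$ and a Markov operator for $k=0$.

Suppose that $\tilde\cL_kf=e^{i\theta}f$ with $k,\theta$ real and $\max|f|=1$. The case of equality in the triangle inequality shows that $Y'=\{|f|=1\}$ is invariant, and that $\rho(m,y)^{ik}f(my)=e^{i\theta}f(y)$ for $y\in Y'$ and $m$ in the one-layer support. By iteration,
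\begin{equation}\label{cob}
\rho(M,y)^{ik}f(My)=e^{in\theta}f(y)\qquad(M\in\cS,\ y\in Y').
\end{equation}
Taking $M=\gamma\,d(\tau)$ with small $\tau$ gives $k=0$. Then $f$ is constant on $\cS\gamma^{-1}y$ for each $y\in Y(\gamma)$. It is therefore constant on $Y(\gamma)$ and, in the limit, on $Y_+$. Since $m_vY_+=Y_+$, we get $e^{i\theta}=1$. Finally, if a real function is fixed by $\tilde\cL_0$, the sets where it is maximal and minimal are both invariant. Both contain $Y_+$, so the function is constant.

A contraction has no Jordan blocks on the unit circle. Thus $\sigma$ is a simple eigenvalue of $\cL_0$ and the only one of its modulus, and $\cL_k$ has spectral radius less than $\sigma$ for real $k\ne0$. The bound in \eqref{gap} follows from analytic perturbation theory for small $k$, from the decay of $\|\cL_k^n\|$ for large $k$, and from continuity and compactness in between. By \eqref{fibre}, $\int\cL_k^L1\,dy$ is even in $k$ for every $L$, so $\lambda(k)$ is even.

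To see that $D>0$, consider the stationary Markov chain with transition operator $\tilde\cL_0$. As $\lambda'(0)=0$, the increments $\ln\rho(m,y)$ have mean zero. By the spectral gap there is a continuous function $\zeta$ such that $\ln\rho(m,y)+\zeta(my)-\zeta(y)$ has conditional mean zero given $y$. Second-order perturbation theory identifies $2D$ with the mean square of this quantity. If $D=0$, then $\ln\rho(M,y)=\zeta(y)-\zeta(My)$ for all $M\in\cS$ and all $y$ in the support of the stationary law, which is invariant. The choice $M=\gamma\,d(\tau)$ again gives a contradiction. Lastly, the spectral radius of \eqref{op} with a real exponent $s\in[0,2)$ is log-convex in $s$, by the H\"older inequality. It equals $1$ at $s=0$ and has a strict local minimum $\sigma$ at $s=1$. Hence $\sigma<1$, and \eqref{gap} is proved.

\medskip

It remains to control the error in \eqref{reduce}. We show that, after increasing $\sigma_1<\sigma$ if necessary,
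\begin{equation}\label{second}
\av{\varphi_0(T_2)}\le C\sigma_1^L.
\end{equation}
The idea is to bound a submultiplicative two-channel quantity by $o(\sigma^L)$. Submultiplicativity then turns this small gain into an exponential one. We may assume $N\ge N_0\ge2$.

Use \eqref{fock} with $p=1/2$ in \eqref{fibre}. By \eqref{delta} we have $1/\cosh x(M,F)\ge\delta e^{-x_1}$, so
\begin{equation}\label{gain}
\av{e^{-x_1(M_L)}}\le C\int_0^\infty w_{1/2}(k)\,\|\cL_k^L\|\,dk=O(L^{-1/2}\sigma^L).
\end{equation}
For a complex matrix $X$, let $[X]=\|\wedge^2X\|^{1/2}$ be the geometric mean of its two largest singular values (for $\beta=4$ take $\|\wedge^4X\|^{1/4}$). Let $[M]_\Lambda$ be this quantity for the map $\K^{2N}/\Lambda\to\K^{2N}/M\Lambda$ induced by $M$. The numbers
\[
b_L=\sup_\Lambda\av{[M_L]_\Lambda}
\]
satisfy $b_{L+L'}\le b_Lb_{L'}$.

For ideal leads, \eqref{link} identifies the induced map at $\Lambda_W$ with $tW(1-r_W)^{-1}$, up to isometries. Hence $[M_L]_{\Lambda_W}\le2e^{-x_1}[(1-r_W)^{-1}]$. The mirror average of the last factor is plurisubharmonic in the $z_i$ and independent of their phases, so it increases with each $|z_i|$. It is thus at most its value for $r_W=zU$ with some $0\le z<1$. If $e^{i\vartheta_j}$ are the eigenvalues of $U$, then
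\[
[(1-zU)^{-1}]\le2\sum_{j<j'}|1-e^{i\vartheta_j}|^{-1/2}\,|1-e^{i\vartheta_{j'}}|^{-1/2}.
\]
This has a finite average, because the $\vartheta_j$ have a bounded joint density. Together with \eqref{gain} we obtain $\int\av{[M_L]_\Lambda}\,d\Lambda=o(\sigma^L)$.

To pass to the supremum over $\Lambda$, split the density of $M_n$ into two parts. One part has integral at most $\sigma^n/2$ against $\|M\|$. The other is bounded by a multiple of the indicator function of a compact, left $\cK$-invariant set, and under this indicator $M\Lambda$ has the law $d\Lambda$. Therefore
\[
b_{L+n}\le\tfrac12\sigma^nb_L+C\int\av{[M_L]_\Lambda}\,d\Lambda,
\]
and $b_L/\sigma^L\to0$. In particular $b_L<\sigma^L$ for some $L$, so $b_L\le C\sigma_2^L$ with $\sigma_2<\sigma$. For arbitrary leads, \eqref{link} and $\|1-r_W\|\le2$ give
\[
T_2^{1/2}\le[t]\le2\,[tW(1-r_W)^{-1}]\le C\,\|Q_{M_L\Lambda_W}\|\,\|m_L\|\,[M_{L-1}]_{\Lambda_W}.
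\]
For $L>n$ we average over the last layer with \eqref{wegner} and find $\av{T_2^{1/2}}\le Cb_{L-1}$. Since $\varphi_0(T)\le C_\epsilon T^{(1-\epsilon)/2}$, Jensen's inequality with small $\epsilon$ proves \eqref{second}.

\medskip

We now combine these estimates. For $|a|=1$ let $f_k(y)=\av{j(M_{2n+1}a)^{s/2}}$. By \eqref{wegner}, $\av{j(M_la)^{3/5}}$ is bounded uniformly in $y$ for each $l>n$. Hence $f_k$ is bounded uniformly in real $k$, and $\|f_k-f_0\|\le C|k|$. It is continuous, being the image of a bounded function under $\cL_k^n$, and $f_0>0$ because $j>0$ almost everywhere. If $y_W$ is the flag of $a_W$, Eq.~\eqref{link} gives
\[
\bigl\langle\,\overline{J^{s/2}}\,\bigr\rangle=\overline{|a_W|^s\,(\cL_k^{L-2n-1}f_k)(y_W)}.
\]
The distance $|a_W|$ is a continuous positive function of the mirror, and $|s|/c(k)\le C(1+|k|)^{\beta N}$ by Stirling's formula. Equations \eqref{reduce}, \eqref{gap} and \eqref{second} therefore yield the central formula
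\begin{equation}\label{key}
\av{\varphi_k(T_1)}=\mathbf 1_{|k|\le k_0}\,C_*(k)\,\lambda(k)^L+O\bigl((1+|k|)^{\beta N}\sigma_1^L\bigr),
\end{equation}
with a continuous function $C_*$ and $C_*(0)>0$.

Insert \eqref{key} into \eqref{fock}. The weight $w_p(k)$ decays exponentially at infinity, and for $p>1/2$ it behaves as $\frac\pi4k^2\,\Gamma(p-\frac12)^2/\Gamma(p)^2$ at the origin. The Gaussian integral gives \eqref{main} for $\av{T_1^p}$, with
\begin{equation}\label{amp}
\cA=\frac{\pi^{3/2}}{16}\,C_*(0)\,D^{-3/2}.
\end{equation}
Both $g^p$ and $\sum_iT_i^p$ differ from $T_1^p$ by at most $CT_2^{1/2}$, which is negligible. By \eqref{mom}, the finite measures $g\,\mathrm{Prob}(dg)/(\cA L^{-3/2}\sigma^L)$ on $[0,N]$ have moments converging to those of $\varphi_0(g)\,dg/g$ on $[0,1]$. They thus converge weakly, and we have proved the main result.

\medskip
\noindent\textbf{Theorem 1.} \emph{Assume {\rm(i)--(iii)}, and fix the cross-section, the energy and leads of the form specified before Eq.~\eqref{rt}. There are constants $\cA>0$ and $0<\sigma<1$, the latter independent of the leads, such that both $\av{g^p}$ and $\av{\sum_iT_i^p}$ have the asymptotics \eqref{main} for every real $p>1/2$. For every $0<g_0<1$, as $L\to\infty$,}
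\begin{equation}\label{tail}
\mathrm{Prob}(g>g_0)\sim\cA\,L^{-3/2}\sigma^L\;\frac2\pi\int_{g_0}^1\frac{K(\sqrt{1-T})}{T^{3/2}}\,dT.
\end{equation}
\emph{In particular}
\begin{equation}\label{fano}
\frac{\av g}{\av{g^2}}\to4,\qquad\frac{\av{\sum_iT_i(1-T_i)}}{\av{\sum_iT_i}}\to\frac34.
\end{equation}

The second ratio in \eqref{fano} is the Fano factor of a large bundle of independent wires in parallel. As a check on the constants, take the DMPK ensemble with $\beta=2$. There $\cL_k^L1=e^{-(1+k^2)L/2\xi}$, so $C_*(k)=1/c(k)$. In the notation of Ref.~\cite{frahm} this is $a(N,0,k)/a(1,0,k)$, and \eqref{amp} reproduces the constant $\frac14\pi^{3/2}a(N,0,0)$ found there for Eq.~\eqref{dmpk}.

\medskip

We turn to the structure of the conducting samples, for ideal leads. Let $\cF_l$ denote the information in the first $l$ layers, $g(l)$ their conductance, and $x(l)=x_1(M_l)=-\frac12\ln g(l)+O(1)$. The functions \eqref{Phi} obey
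\begin{equation}\label{cond}
\av{\Phi_k[f](M_{l+l'})\mid\cF_l}=\Phi_k[\cL_k^{l'}f](M_l),\qquad\av{|\Phi_k[f](M_l)|}\le C\sigma^l\|f\|.
\end{equation}
With $h=\Pi_01$ as above, put $Z_l(k)=\sigma^{-l}\Phi_k[h](M_l)/\int h\,dy$. Then $Z_l(0)$ is a positive martingale of mean one. Writing $\sinc x=(\sin x)/x$, we claim that
\begin{equation}\label{sinc}
\bigl\langle\bigl|Z_l(k)-\sinc(kx(l))\,Z_l(0)\bigr|\bigr\rangle\to0\qquad(k\to0,\ l\to\infty).
\end{equation}
By \eqref{mehler}, $\varphi_k/\varphi_0$ is the Fourier transform of a probability measure on $[-x,x]$ which approaches the uniform one in total variation as $x\to\infty$. Hence $\varphi_k/\varphi_0-\sinc(kx)\to0$ as $k\to0$, uniformly in $x$. Together with \eqref{reduce}, \eqref{second} and \eqref{key}, this proves \eqref{sinc} with the function $1$ in place of $h$. Apply that statement at length $l+l'$ with $l'$ fixed. Since $|x(l+l')-x(l)|\le\ln\|M_{l+l'}M_l^{-1}\|$, we may replace $x(l+l')$ by $x(l)$ at a cost $O(k)$. Conditioning on $\cF_l$ then replaces the function $1$ by $\sigma^{-l'}\cL_k^{l'}1$ and $\sigma^{-l'}\cL_0^{l'}1$ in the two terms. Both tend uniformly to $h$ when first $k\to0$ and then $l'\to\infty$, which proves \eqref{sinc}.

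Set $l=\lfloor\tau L\rfloor$, $X_\tau=x(l)/\sqrt{2DL}$ and $k=\kappa/\sqrt{2DL}$. Let $\tilde{\mathbf E}$ be the expectation which has density $Z_l(0)$ on $\cF_l$. For $0\le\tau<\tau'$, Eqs.~\eqref{gap}, \eqref{cond} and \eqref{sinc} give
\[
\tilde{\mathbf E}\,\Bigl|\tilde{\mathbf E}\bigl[\sinc(\kappa X_{\tau'})\mid\cF_l\bigr]-e^{-\kappa^2(\tau'-\tau)/2}\sinc(\kappa X_\tau)\Bigr|\to0.
\]
(For $\tau=0$ use $Z_0(k)=1$ and $X_0=0$.) Now $\sinc(\kappa X)$ is the Fourier transform of the uniform measure on the sphere of radius $X$ in $\mathbb R^3$. The case $\tau=0$ and L\'evy's continuity theorem give tightness of each $X_{\tau'}$, and the general case identifies the transition probabilities of every limit. Under $\tilde{\mathbf E}$, the finite-dimensional distributions of $X_\tau$ thus converge to those of the modulus of a three-dimensional Brownian motion started at the origin.

For $0<\tau<1$ and $p\ge1$, Eqs.~\eqref{fock}, \eqref{reduce}, \eqref{second} and \eqref{cond} show that $\av{g(L)^p\mid\cF_l}$ equals $\int_0^\infty w_p(k)c(k)^{-1}\Phi_k[\cL_k^{L-l}1](M_l)\,dk$, up to an error of mean modulus $O(\sigma_1^L)$. By \eqref{gap}, \eqref{sinc} and dominated convergence in $\kappa$,
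\begin{align*}
\frac{\av{g(L)^p\mid\cF_l}}{\av{g(L)^p}}
&=Z_l(0)\sqrt{\frac2\pi}\int_0^\infty\kappa^2e^{-\kappa^2(1-\tau)/2}\sinc(\kappa X_\tau)\,d\kappa+o(1)\\
&=Z_l(0)\,(1-\tau)^{-3/2}\exp\Bigl(-\frac{X_\tau^2}{2(1-\tau)}\Bigr)+o(1),
\end{align*}
where the errors tend to zero in $L^1$. The factor multiplying $Z_l(0)$ is the density which conditions the Brownian motion to return to the origin at time $1$. The modulus of this bridge is the standard Brownian excursion. The limit is the same for all $p$, so the moment argument used for \eqref{tail} allows us to replace the weight $g(L)^p$ by the indicator function of $g(L)>g_0$. This proves our second result.

\medskip
\noindent\textbf{Theorem 2.} \emph{Assume {\rm(i)--(iii)} and ideal leads, and fix $0<g_0<1$. Conditionally on $g(L)>g_0$, the finite-dimensional distributions of}
\[
-\frac{\ln g(\lfloor\tau L\rfloor)}{\sqrt{8DL}},\qquad0<\tau<1,
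\]
\emph{converge as $L\to\infty$ to those of the standard Brownian excursion.}
\medskip

The first half of a conducting sample thus has a resistance whose logarithm is only of order $\sqrt L$. A single resonance between two typical halves would give a logarithm of order $L$, so such configurations have vanishing relative weight. The scale $\sqrt L$ was anticipated in Pendry's picture of necklace states \cite{necklace}. For the Brownian bridge on a hyperbolic space, which includes the one-channel DMPK equation, the excursion limit is due to Bougerol and Jeulin \cite{jeulin}.

These results separate the universal part of Eq.~\eqref{dmpk} from the rest. The power $3/2$, the ratios of all moments and the shape of the tail \eqref{tail} are independent of the symmetry class, the width, the disorder and the contacts. The constants $\cA$, $\sigma$ and $D$ depend on the model, and we have no closed form for them. Jensen's inequality and \eqref{key} give only the general bound $\exp\av{\ln g}\le C\sigma^{2L}$ on the typical conductance.

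Some smoothness of the disorder is necessary. For a chain with $A=0$, integer site energies, integer $E$ and ideal leads, $4/g=\tr(M_L^*M_L)+2$ is an integer, so \eqref{tail} fails. Our estimates are also not uniform in $N$. Whether \eqref{tail} and the Fano factor $3/4$ persist in two- and three-dimensional insulators, whose cross-section grows with $L$, is left open.

\end{document}
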